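# A safe Hosmer–Lemeshow test with minimax optimal power

Claude

*Autonomous unpublished manuscript*

**Abstract.** The safe Hosmer–Lemeshow test of Henzi, Puke, Dimitriadis and Ziegel has an expected log e-value of at least $nD-C\sqrt n\log n$, where $D$ is the logarithmic score gained by the best isotonic recalibration. This article determines, up to constants, the best guarantee in terms of $n$ and $D$. It is of order $n^2D^{5/2}$ for $n^{-4/5}\ll D\lesssim n^{-2/3}$ and equals $nD-\Theta(n^{1/3})$ for larger $D$. One e-value, computable in nearly linear time, attains it for all $D$ without moment, smoothness, monotonicity or design assumptions. The first regime is out of reach of every bound of the form $nD-r_n$. We also obtain the optimal sample size for detecting miscalibration, and a sequential test that loses only an unavoidable iterated logarithm.

## 1 Introduction

Let $(P_i,Y_i)_{i=1}^n$ be independent copies of a pair $(P,Y)\in(0,1)\times\{0,1\}$ with distribution $\mathbb Q$, where $P$ forecasts the event $Y=1$. Write $\bar\pi(P)=\mathbb E_{\mathbb Q}(Y\mid P)$ for the calibration curve. The null hypothesis of Hosmer and Lemeshow (1980), abbreviated HL, is
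$$\mathcal H=\{\mathbb Q:\ \bar\pi(P)=P\ \text{ almost surely}\}.$$

Henzi et al. (2022) test $\mathcal H$ with an e-variable, that is, a statistic $E\ge0$ whose mean is at most one under $\mathcal H$. They measure performance by the e-power $\mathbb E_{\mathbb Q}\log E$. Assuming square integrability of $\log P$ and $\log(1-P)$, their Theorem 2.1 gives an e-variable with
$$\mathbb E_{\mathbb Q}\log E\ \ge\ nD(\mathbb Q)-C\sqrt n\log n.\tag{1}$$
Here $D(\mathbb Q)$ is the expected logarithmic score gained by the best isotonic recalibration of $P$, a population version of the miscalibration measure of Dimitriadis et al. (2021). It vanishes only under $\mathcal H$. Delong and Wüthrich (2025) extend the sample-splitting version of the test to exponential dispersion families.

The remainder in (1) is the regret of an online prediction method. Applying the method of Kotłowski et al. (2016) conditionally on the predictions reduces it to $Cn^{1/3}(\log n)^{2/3}$. This approach has a limit: any valid bound $nD-r_n$ has $r_n\ge cn^{1/3}$, and so says nothing when $D\ll n^{-2/3}$.

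In this article, we pass that limit and find the optimal form of (1). For $a>0$, let $\eta_a=(2/(5an))^{2/3}$ and
$$\Phi_a(n,\delta)=\min_{0\le\eta\le\delta}\big\{n(\delta-\eta)+an^2\eta^{5/2}\big\}=\begin{cases}an^2\delta^{5/2},&\delta\le\eta_a,\\ n\delta-\tfrac35n\eta_a,&\delta>\eta_a.\end{cases}$$
We prove that, for universal constants $c,C>0$, all $n\ge2$ and all $\delta>0$,
$$\Phi_c(n,\delta)-1\ \le\ \sup_E\ \inf_{D(\mathbb Q)\ge\delta}\mathbb E_{\mathbb Q}\log E\ \le\ \Phi_C(n,\delta).$$
A single e-variable attains the lower bound for every $\delta$. The middle term is the worst-case growth criterion of Grünwald et al. (2024).

The resulting detection boundary $D\asymp n^{-4/5}$ has an exponent familiar from testing against Lipschitz alternatives; see Ingster and Suslina (2003) and, for calibration, Lee et al. (2023). Those results rest on smoothness. Here the calibration curve is merely measurable, the law of $P$ is arbitrary, and the score is unbounded. Rossellini et al. (2025) and Gopalan et al. (2025) give distribution-free guarantees for a related quantity, the gain from monotone recalibration under bounded losses, at an accuracy of about $n^{-1/2}$.

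Our main device is a family of data-dependent HL binnings, one of which always captures a sufficient part of $D(\mathbb Q)$. The coarsest binning is built in the manner of the adaptive partitions of Birman and Solomyak (1967). Running quadratic tests on successive refinements follows an idea of Diakonikolas et al. (2015). Section 2 gives the construction, the theorem and its consequences, and Section 3 discusses limitations.

## 2 Construction of optimal HL e-values

### 2.1 Preliminaries

Throughout, $n\ge2$, $L=\lceil\log n\rceil$, $X=Y-P$ and $X_i=Y_i-P_i$. We write $[x]_a^b=\min\{\max\{x,a\},b\}$, and $c,C$ denote positive constants that may change between occurrences. For a recalibration map $q$, put
$$\ell_q(p,y)=y\log\frac{q(p)}p+(1-y)\log\frac{1-q(p)}{1-p},\qquad R(q)=\mathbb E_{\mathbb Q}\,\ell_q(P,Y).$$
Let $\mathcal F_\uparrow$ consist of the nondecreasing maps from $(0,1)$ into a compact subset of $(0,1)$. For these maps $\ell_q$ is bounded below, so
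$$D(\mathbb Q)=\sup_{\pi\in\mathcal F_\uparrow}R(\pi),\qquad K(\mathbb Q)=\mathbb E_{\mathbb Q}\,\mathrm{kl}(\bar\pi(P),P)$$
are always defined, possibly as $+\infty$. Here kl is the Kullback–Leibler divergence of two Bernoulli laws. We have $D\le K$. Clipping costs little, because
$$\ell_{[q]_\eta^{1-\eta}}\ \ge\ \ell_q+\log(1-\eta).\tag{2}$$
Hence $D\ge0$, and $D$ agrees with the quantity of Henzi et al. under their moment condition.

We also use a standard consequence of Jensen's inequality. If $E$ is an e-variable, $\mathbb P\in\mathcal H$, and $\bar{\mathbb Q}$ is any law of the sample, then
$$\mathbb E_{\bar{\mathbb Q}}\log E\le \mathrm{KL}(\bar{\mathbb Q}\,\|\,\mathbb P^n).\tag{3}$$

### 2.2 Betting on bins

The first $m=\lfloor n/2\rfloor$ observations form a pilot sample, which determines the bins. Let $\Lambda=\lceil0.9\log_2n\rceil$ and $w=2^{-\Lambda}$. For $I\subset(0,1)$, define
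$$\omega(I)=\mathbb E_{\mathbb Q}\big[|X|1_I(P)\big],\qquad \hat\omega(I)=\frac1m\sum_{i\le m}|X_i|1_I(P_i),\qquad s(I)=\hat\omega(I)+w.$$
Let $W=\hat\omega((0,1))<1$ and $z(u)=\inf\{p\in[0,1]:\hat\omega((0,p])\ge u\}$, with $\inf\emptyset=1$. Thus $z(u)=0$ for $u\le0$ and $z(u)=1$ for $u>W$, and $z$ maps Lebesgue measure on $(0,W]$ to $\hat\omega$.

Distances between predictions are measured on the scale
$$\xi(p)=2[\operatorname{logit}p]_{-L-4}^{L+4}+1\{p>1/2\}\quad(0<p<1),\qquad \xi(1)=-\xi(0)=2L+14.$$
For $J=(u,u']$, put
$$J^*=[u-|J|,u'+|J|],\qquad \Delta(J)=\xi(z(u'+|J|))-\xi(z(u-|J|)),$$
$$I_J=(z(u),z(u')),\qquad \bar I_J=[z(u),z(u')].$$
Note that $\hat\omega(I_J)\le|J|$. Let $\mathcal N$ be the set of powers of two in $[n^{1/3},n^{2/5}]$.

**Algorithm 1.** Construction of $E_{k,l}$ for $k\in\mathcal N$ and $l=0,\dots,\Lambda$.

1. Starting from $(0,1]$, keep halving any interval $J$ with $|J|>w$ and $|J|\Delta(J)^2>k^{-3}$. Call the final partition $\mathcal J_{k,0}$.
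2. Obtain $\mathcal J_{k,l}$ from $\mathcal J_{k,l-1}$ by halving each interval longer than $w$.
3. Let $\mathcal B_{k,l}$ be the partition of $(0,1)$ into the nonempty sets $I_J$ and the singletons $\{z(u')\}\subset(0,1)$, where $J=(u,u']\in\mathcal J_{k,l}$.
4. For $i>m$, let $I_i\in\mathcal B_{k,l}$ be the bin containing $P_i$. With $\tau=2^{-l/2}k^{-3}$, set
$$\lambda_i=\frac{\tau}{s(I_i)}\sum_{m<j<i}X_j1_{I_i}(P_j),\qquad E_{k,l}=\prod_{i>m}\Big(1+[\lambda_i]_{-1/2}^{1/2}\,X_i\Big).$$

The stake $\lambda_i$ depends only on $P_i$ and earlier observations, so $E_{k,l}$ is an e-variable. Betting on a running estimate of the discrepancy is standard; see, for example, Shekhar and Ramdas (2024). The weights in
$$E^{\rm bin}=\sum_{k\in\mathcal N}\sum_{l=0}^{\Lambda}kn^{-2/5}2^{-l-2}E_{k,l}$$
sum to at most one, so $E^{\rm bin}$ is an e-variable too.

### 2.3 Combining e-values

Two classical constructions take care of large deviations from calibration. The first is a normalized maximum likelihood statistic (Shtarkov, 1987),
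$$E^{\rm iso}=\exp\Big(\sup_{\pi\in\mathcal F_\uparrow}\sum_{i=1}^n\ell_\pi(P_i,Y_i)-7n^{1/3}\Big).$$
Appendix A verifies that it is an e-variable.

The second is a fixed-share mixture (Herbster and Warmuth, 1998). A *clipping rule* is a map $q$ with $\operatorname{logit}q(p)=[\operatorname{logit}p]_a^b$, where $a\le b$ are multiples of $1/L$ in $[-L-4,L+4]$. There are $M\le CL^4$ such rules. An *$r$-step rule* agrees with some clipping rule on each of at most $r$ intervals partitioning $(0,1)$.

Assign rules at random to the distinct predictions, in increasing order. The first rule is uniform. At each later value, keep the current rule with probability $1-1/n$ and otherwise redraw it uniformly. Let $E^{\rm step}$ be the mean of $\exp\sum_i\ell_q(P_i,Y_i)$ over these assignments $q$. Given the predictions, this is a mixture of likelihood ratios, so it is an e-variable. Any $r$-step rule is matched with probability at least $e^{-1}(nM)^{-r}$.

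Our test statistic is
$$E_n=\tfrac12+\tfrac16\big(E^{\rm bin}+E^{\rm iso}+E^{\rm step}\big).$$
It satisfies $\log E_n\ge-\log2$ and, for every sample,
$$\log E_n\ge\sum_i\ell_\pi(P_i,Y_i)-9n^{1/3}\qquad\text{for all }\pi\in\mathcal F_\uparrow,\tag{4}$$
$$\log E_n\ge\sum_i\ell_q(P_i,Y_i)-Cr\log n\qquad\text{for all $r$-step rules }q.\tag{5}$$
Computing $E_n$ requires one isotonic regression, $O(\log^2n)$ binnings, and a forward recursion over $M$ states. This takes $O(n\log^4n)$ arithmetic operations.

### 2.4 A test with optimal power guarantees

**Theorem 2.1.** *Let the observations be iid with any distribution $\mathbb Q$ on $(0,1)\times\{0,1\}$, and write $D=D(\mathbb Q)$.*

*(i) We have $D=0$ if and only if $\mathbb Q\in\mathcal H$. Moreover, $n^{-1}\mathbb E_{\mathbb Q}\log E_n\to K(\mathbb Q)\ge D$ as $n\to\infty$.*

*(ii) There is a universal $c>0$ such that, for all $n\ge2$,*
$$\mathbb E_{\mathbb Q}\log E_n\ \ge\ \Phi_c(n,D)-1.$$

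*(iii) For every e-variable $E$ based on $n$ observations and every $\delta>0$, there is a distribution $\mathbb Q'$ with a nondecreasing calibration curve and $D(\mathbb Q')\ge\delta$ such that*
$$\mathbb E_{\mathbb Q'}\log E\ \le\ \Phi_{10^4}(n,\delta).$$

*(iv) For each $\gamma\in(0,1)$ there is $c_\gamma>0$, depending only on $\gamma$, such that if $|\operatorname{logit}P|\le n^{1/5}$ almost surely, then*
$$\mathbb Q\big(\log E_n\ge c_\gamma\min\{nD,\,n^2D^{5/2}\}-1\big)\ \ge\ 1-\gamma.$$

Parts (ii) and (iii) are the main result. Taking $\delta=1$ in (iii) proves the claim in the introduction that any bound $nD-r_n$ has $r_n\ge cn^{1/3}$. At $D=n^{-3/4}$, for instance, all such bounds are eventually negative. Part (ii) gives e-power of order $n^{1/8}$ there, and no e-variable guarantees a larger order. By (3), the limit in (i) is also the largest possible.

Part (iv) needs some restriction on extreme predictions. A mass $n^{-2}$ at $(P,Y)=(e^{-n^2},1)$ contributes about one to $D$, but is usually absent from the sample.

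Like Henzi et al., one can remove the dependence on the order of the data by averaging $E_n$ over permutations. Parts (i) and (ii) persist by concavity of the logarithm and (3).

The proof uses two lemmas. The first splits an isotonic recalibration into a step rule and a bounded part whose decrease is controlled by $\xi$.

**Lemma 2.2.** *Let $\pi\in\mathcal F_\uparrow$ satisfy $|\operatorname{logit}\pi|\le L$. There are a $(4L+2)$-step rule $q$ with $|\ell_q|\le|\ell_\pi|$ and a function $h:[0,1]\to[-5,5]$ such that $h(0)=h(1)=0$, $h+\xi$ is nondecreasing, and*
$$\ell_\pi(p,y)\le\ell_q(p,y)+(y-p)h(p)-\tfrac1{250}|y-p|\,h(p)^2.\tag{6}$$

*Proof.* Write $x=\operatorname{logit}p$, $a=\operatorname{logit}\pi(p)$, $b=a-x$ and $b_1=[b]_{-4}^4$. Set
$$(a',h)=\begin{cases}(\lceil a\rceil,\ b_1+b_1^2/200),&p\le1/2,\\ (\lfloor a\rfloor,\ b_1-b_1^2/200),&p>1/2,\end{cases}\qquad \operatorname{logit}q=[x]_{a'-4}^{a'+4}.$$
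On each half of $(0,1)$, $a'$ is monotone with at most $2L+1$ values, so $q$ is a $(4L+2)$-step rule. The number $b_2=\operatorname{logit}q-x$ is zero or has the sign of $b$, and $|b_2|\le(|b|-3)_+$. Thus $q(p)$ lies between $p$ and $\pi(p)$, which gives $|\ell_q|\le|\ell_\pi|$.

Clipping $x$ to $[-L-4,L+4]$ does not change $b_1$. On $[-4,4]$, the two maps $t\mapsto t\pm t^2/200$ are increasing and 2-Lipschitz, and they differ by less than one. Since $a$ is nondecreasing, it follows that $h(p)-h(p')\le\xi(p')-\xi(p)$ for $p<p'$. The values of $\xi$ at 0 and 1 extend this inequality to the endpoints.

For (6), symmetry allows us to assume $p\le1/2$. We have $\ell_\pi=(y-p)b-\psi(b)$ and $\ell_q=(y-p)b_2-\psi(b_2)$, where
$$\psi(t)=\log(1-p+pe^t)-pt,\qquad \psi''(t)=\frac{p(1-p)}{((1-p)e^{-t/2}+pe^{t/2})^2}.$$
Here $\psi(0)=\psi'(0)=0$, and $\psi''(t)\ge\psi''(-t)\ge pe^{-t}/2$ for $t\ge0$. We claim that
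$$\ell_\pi-\ell_q-(y-p)b_1\le-pb_1^2/100.\tag{7}$$
If $|b|\le3$, the left side is $-\psi(b)\le-pe^{-3}b^2/4$, which suffices.

If $|b|>3$, convexity gives
$$\psi(b)-\psi(b_2)\ge\psi(b-b_2)\ge\psi(-3)\ge3p+\log(1-p)\ge1.6p.$$
The map $t\mapsto t-[t]_{-4}^4$ is nondecreasing and 1-Lipschitz. It sends $a-x$ to $b-b_1$ and $a'-x$ to $b_2$, so $0\le b_1+b_2-b\le1$. The left side of (7) is therefore at most $p-1.6p$, and (7) follows from $b_1^2\le16$.

Finally, $-2p\le(y-p)-|y-p|$ and $h^2/250\le b_1^2/200$. Inserting these in (7) proves (6). ∎

The second lemma shows that the bounded part is visible in one of the binnings. Define the population HL statistics
$$\chi_{k,l}^2=\sum_{I\in\mathcal B_{k,l}}\frac{G(I)^2}{s(I)},\qquad G(I)=\mathbb E_{\mathbb Q}[X1_I(P)],$$
and the tail sets $T_j=\{p:|\operatorname{logit}p|\ge j\}$.

**Lemma 2.3.** *Let $h$ be as in Lemma 2.2, and let $\Gamma\ge1$. Suppose that the pilot sample satisfies*

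- *(a) $\omega(I)\le3s(I)$ for all intervals $I$, including singletons;*
- *(b) $\hat\omega(T_j)\le\Gamma e^{-j/4}$ for $j=0,\dots,L$;*
- *(c) $\int h^2d\hat\omega\le\Gamma\int h^2d\omega$.*

*Then, for $k\in\mathcal N$ and a constant $C$ depending only on $\Gamma$, we have $\#\mathcal B_{k,l}\le Ck2^l$ and*
$$\mathbb E_{\mathbb Q}[Xh(P)]-\frac1{250}\int h^2d\omega\ \le\ C\Big(k^{-2}+\max_l2^{-3l/4}\chi_{k,l}^2\Big).\tag{8}$$

*Proof.* We omit the index $k$ and write TV for total variation.

*Counting the bins.* Let $0<v\le u\le W-v$. Both $(0,z(u)]$ and $[z(u),1)$ have $\hat\omega$-mass at least $v$. If $z(u)\in T_j$ with $j\le L$, then (b) gives $v\le\Gamma e^{-j/4}$. Consequently,
$$|\xi(z(u))|\le C\log(e/v).\tag{9}$$

Consider the intervals of length $2^{-r}/k$, $r\ge0$, that are halved in Step 1. Each has $\Delta(J)>2^{r/2}/k$. Take $v=4^{-r}$. For at most $2k2^{-r}+8$ of them, $J^*$ meets $[0,v]\cup[W-v,W]$. The others have $J^*\subset(v,W-v)$, since $\Delta(J)=0$ when $J^*\subset(W,\infty)$.

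The interiors of the sets $J^*$ overlap at most threefold. By (9), the values $\Delta(J)$ of these other intervals thus sum to at most $C(r+1)$, so there are at most $C(r+1)2^{-r/2}k$ of them.

Sum over $r\le\Lambda$ and add the fewer than $k$ dyadic intervals longer than $1/k$. This gives $\#\mathcal J_0\le C(k+\Lambda)\le Ck$, and hence $\#\mathcal B_l\le Ck2^l$. Every $J\in\mathcal J_0$ has $|J|\Delta(J)^2\le k^{-3}$ or $|J|=w$. The range of $\xi$ has length at most $CL$, and $k\le n^{2/5}$, so
$$\sum_{J\in\mathcal J_0}|J|\Delta(J)^2\le Ck^{-2}+CwL^2\le Ck^{-2}.\tag{10}$$

*Bounding the local variation of $h$.* Let $f=h\circ z$, so that $\int_{\mathbb R}f^2=\int h^2d\hat\omega$. Take $J=(u,u']$ and $p\in\bar I_J$. Monotonicity of $h+\xi$ gives
$$f(t)-\Delta(J)\le h(p)\le f(t')+\Delta(J)\qquad\text{for }t\in[u-|J|,u],\ t'\in[u',u'+|J|].$$
Let $\mathcal Mf(t)$ be the supremum of the averages of $|f|$ over intervals containing $t$. Averaging over $t$ and $t'$ yields $\sup_{\bar I_J}|h|\le3\inf_J\mathcal Mf+\Delta(J)$. Writing $h=(h+\xi)-\xi$ shows that $\mathrm{TV}(h;\bar I_J)\le2\sup_{\bar I_J}|h|+2\Delta(J)$.

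The Hardy–Littlewood inequality $\|\mathcal Mf\|_2\le C\|f\|_2$, together with (10) and (c), now gives
$$B^2:=\sum_{J\in\mathcal J_0}|J|\Big(\sup_{\bar I_J}|h|+\mathrm{TV}(h;\bar I_J)\Big)^2\le C\Big(\int h^2d\omega+k^{-2}\Big).\tag{11}$$

*Summing over refinements.* Let $h_l$ equal $h$ at 0, at 1 and on the singleton bins of $\mathcal B_l$. On $I_J$, for $J=(u,u']\in\mathcal J_l$, let it equal $h(z(u'))$. Put $d_0=h_0$ and $d_l=h_l-h_{l-1}$. Each $d_l$ is constant on the bins of $\mathcal B_l$, and we claim that
$$\sum_{I\in\mathcal B_l}s(I)d_l(I)^2\le8\cdot2^{-l}B^2.\tag{12}$$
For $l=0$, we have $\int h_0^2d\hat\omega\le B^2$ because $z(J)\subset\bar I_J$. Each $J$ contributes at most two bins and has $|J|\ge w$, so also $w\sum_Ih_0(I)^2\le2B^2$.

For $l\ge1$, $d_l$ is supported on the sets $I_J$ for which $J\in\mathcal J_{l-1}$ is halved. Such a set consists of at most three bins, whose values $s(I)$ sum to at most $4|J|$. On it, $|d_l|\le\mathrm{TV}(h;\bar I_J)$. If $J_0\in\mathcal J_0$ contains $J$, then $|J|=2^{1-l}|J_0|$. Additivity of total variation within each $\bar I_{J_0}$ proves (12).

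At the last level, (a) gives $\omega(I_J)\le6w$. Therefore
$$\big|\mathbb E_{\mathbb Q}[X(h-h_\Lambda)(P)]\big|\le6w\,\mathrm{TV}(h;[0,1])\le CwL\le Ck^{-2}.$$
By the Cauchy–Schwarz inequality and (12),
$$\mathbb E_{\mathbb Q}[Xh(P)]\le3B\sum_l2^{-l/2}\chi_l+Ck^{-2}\le CB\max_l2^{-3l/8}\chi_l+Ck^{-2}.$$
Apply $xy\le\varepsilon x^2+y^2/(4\varepsilon)$ with $x=B$ and a small $\varepsilon$ depending on $\Gamma$. Then (11) gives (8). ∎

*Proof of Theorem 2.1.*

**Part (i).** Under $\mathcal H$, we have $0\le D\le K=0$. Otherwise, some compactly supported Lipschitz function $f$ has $\mathbb E_{\mathbb Q}[Xf(\operatorname{logit}P)]>0$. For small $\varepsilon>0$, the map with $\operatorname{logit}\pi(p)=\operatorname{logit}p+\varepsilon f(\operatorname{logit}p)$ is nondecreasing. Since $\psi''\le1/4$,
$$R(\pi)\ge\varepsilon\,\mathbb E_{\mathbb Q}[Xf(\operatorname{logit}P)]-\varepsilon^2\|f\|_\infty^2/8>0.$$
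By (2), $D>0$.

Next, (3) gives $\mathbb E_{\mathbb Q}\log E_n\le nK$. Let $q$ be a fixed step function with values in $(0,1)$. Rounding its logits to multiples of $1/L$ changes $\ell_q$ by at most $1/L$, so (5) gives $\liminf n^{-1}\mathbb E_{\mathbb Q}\log E_n\ge R(q)$.

Step functions with values in $[\eta,1-\eta]$ approximate $[\bar\pi]_\eta^{1-\eta}$ in mean under the law of $P$. On this range, $|\ell_q-\ell_{q'}|\le|q-q'|/\eta$. By (2), the limit inferior is at least $K+\log(1-\eta)$. Now let $\eta\to0$.

**Parts (ii) and (iv).** Both are immediate if $D=0$. If $D=\infty$, (ii) follows from (4). The hypothesis of (iv) forces $D\le n^{1/5}+1$. So assume $0<D<\infty$.

Whenever $nD\ge4$, fix $\pi\in\mathcal F_\uparrow$ with $|\operatorname{logit}\pi|\le L$ and $R(\pi)\ge D/2$. This is possible because, by (2), clipping the logits at $\pm L$ costs at most $1/n$. Take $q$ and $h$ from Lemma 2.2. These functions do not depend on the sample.

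Under the hypothesis of (iv),
$$\mathbb E_{\mathbb Q}\ell_q^2\le\mathbb E_{\mathbb Q}\ell_\pi^2\le Cn^{1/5}D.\tag{13}$$
Indeed, $p\mapsto(p+\pi(p))/2$ belongs to $\mathcal F_\uparrow$ and has log-likelihood ratio $\ell_\pi/2+\log\cosh(\ell_\pi/2)$. Hence $\mathbb E_{\mathbb Q}\log\cosh(\ell_\pi/2)\le D$. Now use $\log\cosh(t/2)\ge c\min\{t^2,|t|\}$ and $|\ell_\pi|\le n^{1/5}+L$.

Put $\rho=\min\{n^{1/3},n^2D^{5/2}\}$, and note that $\rho\le nD$. We first prove
$$\mathbb E_{\mathbb Q}\log E_n\ge c\rho-1,\qquad \mathbb Q(\log E_n\ge c_\gamma\rho-1)\ge1-\gamma,\tag{14}$$
the second under the hypothesis of (iv). Constants may now depend on $\gamma$; for the first inequality we take $\gamma=1/2$.

Choose $A$ and then $n_0$ sufficiently large in terms of $\gamma$. The constants $C$ below do not depend on $A$. Let $k$ be the least power of two with $k\ge A\max\{n^{1/3},D^{-1/2}\}$, and put $g=n^2/k^5$. Then $(2A)^{-5}\rho\le g\le\rho$.

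If $n<n_0$ or $g<1$, then $\rho$ is bounded, and (14) follows from $E_n\ge1/2$. Otherwise $k\in\mathcal N$ and $nD\ge A^2n^{1/5}$. We distinguish three cases.

*Case 1: $R(q)\ge D/4$.* By (5), the e-power is at least $nD/4-C\log^2n\ge nD/8$. Under the hypothesis of (iv), (13) and Chebyshev's inequality give $\sum_i\ell_q(P_i,Y_i)\ge nD/8$ with probability at least $1-C/A^2$. On that event, $\log E_n\ge nD/16$. This proves (14).

In the other two cases we show, without the hypothesis of (iv), that
$$\mathbb Q(\log E_n\ge g)\ge1-\gamma.\tag{15}$$
Together with $E_n\ge1/2$, this implies both parts of (14).

*Case 2: $\omega(T_j)>20e^{-j/2}$ for some $j\le L$.* Necessarily $j\ge6$. The event $F=\{P\in T_j,\ |X|>1/2\}$ has probability at least $\omega(T_j)-e^{-j}\ge19e^{-j/2}$. The rule $q'$ that clips logits to $[1-j,j-1]$ satisfies $\ell_{q'}\ge\frac121_F-e^{1-j}$.

Since $ne^{-j/2}\ge\sqrt{n/e}$, Chebyshev's inequality shows that at least $12ne^{-j/2}$ observations fall in $F$, except with probability $C/\sqrt n$. In that event,
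$$\sum_i\ell_{q'}(P_i,Y_i)\ge(6-e)ne^{-j/2}\ge\sqrt n.$$
Now (5) and $g\le n^{1/3}$ give (15).

*Case 3: neither of the above holds.* We first check the conditions of Lemma 2.3, with $\Gamma=1000/\gamma$. The mean of $\sum_{j=0}^Le^{j/4}\hat\omega(T_j)$ is at most 100, and the mean of $\int h^2d\hat\omega$ is $\int h^2d\omega$. By Markov's inequality, (b) and (c) hold except with probability $\gamma/4$.

For (a), use quantiles of $\omega$ to partition $(0,1)$ into at most $2/w+1$ cells, each a singleton or an open interval of $\omega$-mass at most $w$. Every interval $I$ contains a possibly empty union $I'$ of consecutive cells with $\omega(I')\ge\omega(I)-2w$. If $\omega(I')\ge w$, Chernoff's bound gives
$$\mathbb Q\big(\hat\omega(I')<\omega(I')/2\big)\le e^{-mw/8}.$$
Thus $\omega(I)\le2\hat\omega(I)+3w$ for all $I$, except with probability $(2/w+1)^2e^{-mw/8}\le\gamma/4$.

Condition on a pilot sample satisfying (a)–(c). By (6), the left side of (8) is at least $R(\pi)-R(q)\ge D/4\ge A^2/(4k^2)$. For large $A$, there is therefore a level $l$, determined by $\mathbb Q$ and the pilot sample, with
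$$\chi^2:=\chi_{k,l}^2\ge A\,2^{3l/4}k^{-2}.$$

We have $\log(1+t)\ge t-t^2$ for $|t|\le1/2$, and $(|\lambda|-1/2)_+\le\lambda^2/2$. These give
$$\log E_{k,l}\ge U-\tfrac32V,\qquad U=\sum_{i>m}\lambda_iX_i,\qquad V=\sum_{i>m}\lambda_i^2|X_i|.$$
Here $U$ is the sum, over pairs of the remaining $N=n-m$ observations, of the kernel $\tau X_iX_j\sum_I1_I(P_i)1_I(P_j)/s(I)$. Its mean is
$$\mu=\tau\binom N2\chi^2\ge\frac{\tau n^2\chi^2}{10}\ge\frac{A\,2^{l/4}g}{10}.$$

By (a) and $X^2\le|X|$, the kernel has second moment at most $9\tau^2\#\mathcal B_{k,l}$. Its conditional mean given one argument has second moment at most $3\tau^2\chi^2$. The variance formula for U-statistics yields
$$\operatorname{Var}U\le v:=\tau^2\big(9n^2\#\mathcal B_{k,l}+3n^3\chi^2\big).$$
By independence, we likewise have
$$\mathbb EV\le\tau^2N\sum_I\frac{\omega(I)}{s(I)^2}\big(N\omega(I)+N^2G(I)^2\big)\le v.$$

Since $\#\mathcal B_{k,l}\le Ck2^l$ and $\tau n\le A^{-3}$, we get $v\le Cg+30\mu/A^3\le C\mu/A$. By the inequalities of Chebyshev and Markov, $U\ge3\mu/4$ and $\frac32V\le\mu/4$, except with probability
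$$16v/\mu^2+6v/\mu\le C/A\le\gamma/2.$$
The weight of $E_{k,l}$ in $E_n$ is $g^{-1/5}2^{-l-2}/6$. Outside the exceptional event, and for large $A$,
$$\log E_n\ge\frac{A\,2^{l/4}g}{20}-\frac{\log g}5-(l+2)\log2-\log6\ge g.$$
This proves (15), and hence (14).

To deduce (ii), suppose first that $D\le18n^{-2/3}$. Then $n^2D^{5/2}\le18^{5/2}\rho$, and (14) suffices. For larger $D$, take $\eta=18n^{-2/3}$ in the definition of $\Phi_c$. For small $c$ this gives $\Phi_c(n,D)\le nD-9n^{1/3}$, and (4) applies.

Part (iv) follows from (14) if $nD\le72n^{1/3}$. Otherwise, (13) gives $\sum_i\ell_\pi(P_i,Y_i)\ge nD/4$ with probability at least $1-Cn^{-2/15}$, and then $\log E_n\ge nD/8$ by (4). This settles $n\ge n_0$. For $n<n_0$, $nD$ is bounded and $E_n\ge1/2$ suffices.

**Part (iii).** We use Ingster's random-sign construction, with an additional atom. Fix $0<\eta\le\min\{\delta,1/48\}$. Put $k=\lfloor(48\eta)^{-1/2}\rfloor$ and $\varepsilon=1/(4k)$, so that $3\eta\le\varepsilon^2\le12\eta$. Choose $p_0\in(0,1/4]$ with $\mathrm{kl}(1/4,p_0)=2(\delta-\eta)$.

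Let $P$ have mass $1/2$ at $p_0$ and density one on $(1/4,3/4)$. Let $\mathbb P\in\mathcal H$ be the calibrated distribution with this marginal. Divide $(1/4,3/4)$ into $k$ equal intervals, and let $\varphi(p)$ be the distance to the nearest endpoint. For $\sigma\in\{-1,1\}^k$, define $\mathbb Q_\sigma$ by
$$\bar\pi(p_0)=1/4,\qquad \bar\pi(p)=p+\sigma_j\varphi(p)\ \text{ on the $j$th interval}.$$
This curve is nondecreasing. By Pinsker's inequality,
$$D(\mathbb Q_\sigma)=K(\mathbb Q_\sigma)\ge\delta-\eta+\varepsilon^2/3\ge\delta.$$

Let $\bar{\mathbb Q}$ be the uniform mixture of the laws $\mathbb Q_\sigma^n$. Given the predictions, the outcomes in different intervals and at the atom are independent. The atom contributes $n(\delta-\eta)$ to $\mathrm{KL}(\bar{\mathbb Q}\|\mathbb P^n)$.

Suppose that the $j$th interval contains $N_j$ predictions, and put $\theta_i=\varphi(P_i)^2/(P_i(1-P_i))\le\theta:=16\varepsilon^2/3$ for these. The conditional likelihood ratio of this interval has null second moment
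$$\tfrac12\prod_i(1+\theta_i)+\tfrac12\prod_i(1-\theta_i)\le\sum_{r\ge0}\binom{N_j}{2r}\theta^{2r}\le\exp\Big(\binom{N_j}2\theta^2\Big).$$
The conditional divergence is at most the logarithm of this moment. As $\mathbb E\binom{N_j}2\le n^2/(8k^2)$,
$$\mathrm{KL}(\bar{\mathbb Q}\|\mathbb P^n)\le n(\delta-\eta)+\tfrac{128}9n^2\varepsilon^5\le n(\delta-\eta)+10^4n^2\eta^{5/2}.\tag{16}$$
By (3), the e-power of $E$ under some $\mathbb Q_\sigma$ is at most this bound. The choice $\eta=\min\{\delta,\eta_{10^4}\}$ is admissible and proves (iii). ∎

### 2.5 Sample sizes and a sequential version of the test

Theorem 2.1 also determines how many observations a level $\alpha$ test needs. In addition, it gives a power guarantee for sequential testing with iid data, a direction raised in the discussion of Henzi et al. Let
$$\mathcal Q_\delta=\{\mathbb Q:\ D(\mathbb Q)\ge\delta,\ |\operatorname{logit}P|\le\delta^{-1/4}\text{ a.s.}\},\qquad n(\delta,H)=\frac{\sqrt H}{\delta^{5/4}}+\frac H\delta.$$

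**Corollary 2.4.** *Fix $\gamma\in(0,1/2)$, and let $0<\delta\le1/100$ and $0<\alpha\le1/16$. All constants depend only on $\gamma$.*

*(i) The least sample size at which a level $\alpha$ test has power $1-\gamma$ throughout $\mathcal Q_\delta$ is of order $n(\delta,\log(1/\alpha))$. Rejecting when $E_n\ge1/\alpha$ attains this order.*

*(ii) The stopping time $\nu=\min\{2^j:j\ge1,\ E_{2^j}\ge j(j+1)/\alpha\}$ is finite with probability at most $\alpha$ under $\mathcal H$. For $\mathbb Q\in\mathcal Q_\delta$, with probability at least $1-\gamma$,*
$$\nu\le C\,n\big(\delta,\ \log(1/\alpha)+\log\log(1/\delta)\big).$$

*(iii) For every stopping time $\nu'$ that is finite with probability at most $\alpha$ under $\mathcal H$, there are arbitrarily small $\delta$ and $\mathbb Q\in\mathcal Q_\delta$ with*
$$\mathbb Q\big(\nu'\le c\,\delta^{-5/4}\sqrt{\log\log(1/\delta)}\big)<1/2.$$

*Proof.* Theorem 2.1(iv) applies to $\mathcal Q_\delta$ once $n\ge\delta^{-5/4}$, and gives sufficiency in (i).

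Conversely, a level $\alpha$ test $\phi\in[0,1]$ gives the e-variable $E=1/2+\phi/(2\alpha)$, which satisfies $\log E\ge\phi\log(1/\alpha)-\log2$. The distributions $\mathbb Q_\sigma$ lie in $\mathcal Q_\delta$, because $p_0\ge1/4-\sqrt\delta\ge0.15$. Power at least $1/2$ therefore implies
$$\tfrac14\log(1/\alpha)\le\Phi_{10^4}(n,\delta)\le\min\{n\delta,10^4n^2\delta^{5/2}\},$$
which proves necessity.

The level in (ii) follows from Markov's inequality and a union bound. Put $H=\log(1/\alpha)+\log\log(1/\delta)$, and let $2^j$ be the first power of two above $C_0\,n(\delta,H)$. Then $\log E_{2^j}\ge c_\gamma C_0H-1$ with probability at least $1-\gamma$. On the other hand, $\log(j(j+1)/\alpha)\le C(H+\log C_0)$. A large $C_0$ proves (ii).

Part (iii) is in the spirit of Farrell (1964). Take $\eta=\delta=\delta_j=e^{-j^2}$ in the random-sign construction, and let $\bar{\mathbb Q}_j$ be the mixture on infinite sequences. The null distribution $\mathbb P$ does not depend on $j$. Put $n_j=\lfloor c\,\delta_j^{-5/4}\sqrt{2\log j}\rfloor$.

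The events $F_j=\{n_{j-1}<\nu'\le n_j\}$ are disjoint, so $\mathbb P(F_j)\le1/j$ for infinitely many $j$. For these $j$, data processing and (16) give
$$\bar{\mathbb Q}_j(F_j)\log j\le2\cdot10^4c^2\log j+\log2.$$
Thus $\bar{\mathbb Q}_j(F_j)\le1/4$ for small $c$ and large $j$. The divergence of the first $n_{j-1}$ observations tends to zero by (16), so $\bar{\mathbb Q}_j(\nu'\le n_{j-1})\le\alpha+o(1)$. Hence some component of $\bar{\mathbb Q}_j$ gives $\{\nu'\le n_j\}$ probability less than $1/2$. ∎

## 3 Discussion

The optimal guarantee has two regimes. Well above $D\asymp n^{-2/3}$, a recalibration map can be learned, and the test collects all but order $n^{1/3}$ of the evidence $nD$. Between $n^{-4/5}$ and $n^{-2/3}$, miscalibration is still detectable by pooling weak evidence from many bins. In the worst case, a fraction of order $nD^{3/2}$ of $nD$ can then be collected.

The constants in our bounds are not optimized, and we make no claim about performance at moderate sample sizes. The exact constant in front of $n^2D^{5/2}$ is not determined here. The analysis of the binned bets also uses the iid assumption, and we leave the corresponding question for dependent forecasts open.

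## Appendix A: Validity of the isotonic e-value

Given the predictions, the null mean of $E^{\rm iso}$ is at most $S_ne^{-7n^{1/3}}$, where
$$S_n=\sum_{y\in\{0,1\}^n}\ \max_{0\le f_1\le\dots\le f_n\le1}\ \prod_if_i^{y_i}(1-f_i)^{1-y_i}.$$
We show that $\log S_n\le7n^{1/3}$, using cyclic shifts as in Spitzer (1956).

The maximizer is the isotonic regression (Ayer et al., 1955), given by the slopes of the greatest convex minorant of the partial sums of $y$. Cut $y$ wherever its partial sums touch this minorant. The pieces have nondecreasing means. A piece of length $d$ and mean $r$ is *primitive*, meaning that its $j$th partial sum exceeds $jr$ for $0<j<d$. It contributes the weight $r^{dr}(1-r)^{d(1-r)}$ to the product.

For $t>0$, let $a_r$ be the sum of these weights, multiplied by $e^{-td}$, over all primitive words of mean $r$. Then $a_0=a_1=e^{-t}$.

For $0<r<1$, the weight of a word is its probability under iid Bernoulli$(r)$ sampling. Primitive words and their reversals describe disjoint events, namely first returns of the centred walk to zero from above and from below. Hence $a_r\le1/2$, and $(1-a_r)^{-1}\le4^{a_r}$. The decomposition into pieces gives
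$$S_ne^{-nt}\le\prod_r(1-a_r)^{-1}\le(1-e^{-t})^{-2}\prod_{0<r<1}4^{a_r}.$$

No nontrivial cyclic shift of a primitive word is primitive, since it has a negative centred partial sum. So at most $\binom dj/d$ primitive words have length $d$ and $j$ ones. By Stirling's bounds,
$$\sum_{j=1}^{d-1}\binom dj\Big(\frac jd\Big)^j\Big(1-\frac jd\Big)^{d-j}\le\sum_{j=1}^{d-1}\sqrt{\frac d{2\pi j(d-j)}}\le\sqrt{\frac{\pi d}2}.$$
It follows that $\sum_{0<r<1}a_r\le\sqrt{\pi/2}\sum_{d\ge1}d^{-1/2}e^{-td}\le\pi/\sqrt{2t}$. With $t=n^{-2/3}$, we conclude that
$$\log S_n\le nt+2\log(1+1/t)+\frac{\pi\log4}{\sqrt{2t}}\le(1+2+3.1)\,n^{1/3}\le7n^{1/3}.\qquad∎$$
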